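# How Many Running Sums Does Sequential Regression Need When the Data Arrive in the Worst Order?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential smoothers keep a few running sums of the responses at each query point, and they attain the minimax rate when the data arrive in random order. We study an i.i.d. sample of unknown size presented in the worst order, which may depend on the responses. The setting is one-dimensional regression with uniform design, Gaussian noise and $d$ bounded derivatives. We consider all estimators that keep $r$ linearly updated sums per query point, with update coefficients determined by the covariates and an arbitrary output rule. For $r\ge2$, the best rate that holds for all large $n$ is $n^{-2d/(2d+\lambda_r)}$ up to logarithmic factors, where $\lambda_r>1$ solves $\lambda^{r-1}(\lambda+d)=\lambda+2d$. One sum gives only logarithmic rates. Order $\log n$ sums are necessary and sufficient for the minimax rate.

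## 1 Introduction

The right bandwidth for a smoother depends on the size of the sample, which a sequential procedure does not know in advance. Consider the model

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $X_i$ are i.i.d. on $[0,1]$ and the $\epsilon_i$ are independent $N(0,1)$ errors. The function $m$ belongs to the class $\mathcal H_d$ of functions whose derivatives of orders $0,\dots,d$ are bounded by one, for an integer $d\ge1$. The minimax rate for integrated squared error is $n^{-2d/(2d+1)}$, attained with a bandwidth of order $n^{-1/(2d+1)}$ [8].

Gu [5] and Gu and Lafferty [6] show that this rate does not require recomputation. Their sequential local polynomial regression (SLPR) gives observation $t$ the permanent bandwidth $h_t=ct^{-1/(2d+1)}$. A fit of degree $d-1$ then needs only $d$ running sums of the responses at each query point.

Unlike a batch smoother, such an estimator depends on the order of the data. Stored data are often sorted or grouped by a score that involves the response. We therefore study the *worst-order risk*

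$$R_n=\sup_{m\in\mathcal H_d}\mathbb E\,\max_{\pi}\int_0^1\big(\hat m_n^{\pi}(x)-m(x)\big)^2dx,\tag{2}$$

where $\hat m_n^\pi$ is the estimate obtained when the sample (1) is presented in the order $\pi$. For a batch smoother, (2) is the usual risk. We ask how small it can be for an estimator with a bounded number of running sums.

Most earlier work assumes random order. Recursive kernel estimates go back to Wolverton and Wagner [14], and Hall and Patil [9] studied their efficiency. Yang and Yao [15] maintain several candidate bandwidths and bound the efficiency in terms of their number. In these results, however, limited storage affects only the constant in the risk. Zhang and Simon [16] and Quan and Lin [12] determine, up to logarithms, the total memory needed for the minimax rate, again in random order.

Other work relaxes the ordering. Kpotufe and Orabona [10] allow arbitrary covariate sequences, but each response is drawn afresh given its covariate. The regret bounds of [4, 13] hold for every sequence, but they concern cumulative prediction loss and do not control the final estimate on a reordered sample. Separations between random and adversarial order are well known for streaming selection [7, 11]. We know of no earlier result on how the regression rate depends on the number of running sums under (2).

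In this paper we determine that dependence. For $r\ge2$ let $\lambda_r$ be the unique root in $(1,\infty)$ of

$$\lambda^{r-1}=\frac{\lambda+2d}{\lambda+d}.\tag{3}$$

With $r$ linearly updated sums per query point and a uniform design, the optimal worst-order rate is

$$n^{-2d/(2d+\lambda_r)}$$

up to logarithmic factors (Theorems 3.2 and 3.4). This is the usual rate for a covariate of dimension $\lambda_r$. The lower bound holds for infinitely many $n$. It cannot hold at every prescribed $n$, because one sum suffices when $n$ is known.

Since $\lambda_r>1$, no bounded number of sums attains the minimax rate, and we show that the number required is of order $\log n$ (Theorem 3.5). If the order depends only on the covariates, then $2d$ sums suffice (Proposition 3.6). For Gaussian or compactly supported kernels, we also construct an order under which every convex mixture of a finite family of SLPR estimates is inconsistent (Theorem 4.1).

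In §2 we define the class of estimators and describe the one that attains the rate. In §3 we prove the upper and lower bounds, and in §4 we treat SLPR and its mixtures. §5 summarizes the results and their limits. The remaining proofs are in the Appendix.

## 2 Sequential Smoothing with Running Sums

From now on $(X_t,Y_t)$ is the $t$-th observation presented. Logarithms are to base two, and $c,C$ denote positive constants that do not depend on $n$, $x$ or $m$.

**Definition 2.1.** An estimator *keeps $r$ running sums* if for each query point $x$ it has the form

$$s_0=0,\qquad s_t=A_ts_{t-1}+u_tY_t\in\mathbb R^r,\qquad \hat m_t(x)=\Psi_t(s_t).\tag{4}$$

The matrix $A_t$, the vector $u_t$ and the function $\Psi_t$ may depend in any measurable way on $t$, $x$ and $X_1,\dots,X_t$. They do not depend on the final sample size. In §3.3 we also allow a nondecreasing dimension $r_t$.

SLPR of degree $d-1$ has this form with $r=d$ and $s_t=\mathbf X^T\mathbf W_t\mathbf y$. Its matrix $\mathbf X^T\mathbf W_t\mathbf X$ involves only covariates and is not counted. The definition allows any kernels and bandwidths chosen from the covariates, as well as forgetting and restarts. Since $\Psi_t$ is arbitrary, it also allows clipping, thresholding and selection among the current estimates at $x$. Some restriction on the update is needed, because one unrestricted real number can encode the whole sample.

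We now describe the estimator used in the upper bound. Fix a polynomial $L$ with $\int_0^1u^iL(u)\,du=1\{i=0\}$ for $0\le i<d$. For $h\le1/2$, let $W(h)$ be the window $[x,x+h]$ if $x\le1/2$, and $[x-h,x]$ otherwise. The fixed-bandwidth estimate is

$$\frac{\sum_tw_tY_t}{\sum_tw_t},\qquad w_t=L\big(|X_t-x|/h\big)\,1\{X_t\in W(h)\},\tag{5}$$

clipped to $[-1,1]$. It uses one running sum. Undefined estimates are set to zero.

For $r\ge2$ write $\lambda=\lambda_r$ and $\gamma=\gamma_r=d/(2d+\lambda)$. Then

$$d(1-2\gamma)=\lambda\gamma,\qquad \lambda^{r-1}(1-\gamma)=1.\tag{6}$$

For $r=1$ we put $\gamma_1=0$.

The identities (6) have a simple meaning. The bandwidth $N^{2\gamma-1}$ gives error $n^{-\gamma}$ for all $n$ between $N$ and $N^\lambda$. In the worst order its sum can afford to miss only a fraction $N^{-\gamma}$ of the data, so it must be started by time $N^{1-\gamma}$. The second identity says that $r$ such lifetimes overlap.

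**The relay estimator.** For $r\ge2$ let

$$N_j=2^{\lambda^j},\qquad h_j=\tfrac12N_j^{2\gamma-1},\qquad k_j=\lceil N_j^{\gamma}\rceil,\qquad W_j=W(h_j).$$

The estimator runs through stages $j=1,2,\dots$ at each $x$.

1. Stage $j$ ends when $k_j$ observations have arrived in $W_j$ during that stage.
2. At that moment, the numerator and denominator of (5) for bandwidth $h_j$ are started from zero. Those for $h_{j-r}$, if any, are dropped.
3. When $j$ stages are complete, the output is the clipped ratio for $h_{j-r+1}$.

An update takes $O(r)$ operations per query point. Starting a statistic before it is needed is an idea used in [12, 15], and doubly exponential schedules are familiar from the doubling trick [1]. We time the stages by local counts because the order may put all the observations near $x$ first.

## 3 Risk Analysis

For the upper bounds, we assume that the design density $f$ is bounded away from zero on $[0,1]$ and has $d$ bounded derivatives. It need not be known. For the lower bounds, we take $f$ uniform.

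### 3.1 Risk of the Relay Estimator

The following lemma is proved in §A.1.

**Lemma 3.1.** *Fix $x$, $h\le1/2$, $k\ge0$ and $n\ge2$. Let $\tilde m$ range over the estimates obtained from (5) by replacing at most $k$ of the $n$ weights with numbers of modulus at most $\max_{[0,1]}|L|$. Then*

$$\mathbb E\sup_{\tilde m}\,(\tilde m-m(x))^2\le C\Big(h^{2d}+\frac1{nh}+\frac{k^2\log n}{(nh)^2}\Big).$$

**Theorem 3.2.** *For $r\ge2$, the relay estimator has $R_n=O(n^{-2\gamma_r}\log n)$. There is an estimator with one running sum and $R_n=O((\log\log n)^2/\log n)$.*

*Proof.* It suffices to bound the expected worst-order error at each $x$. Write $\#W$ for the number of sample points in $W$. Apply Bernstein's inequality to the windows up to the first of length at most $1/n$, and use nesting for the rest. With probability $1-O(1/n)$,

$$c\,nh_j-C\log n\le\#W_j\le C(nh_j+\log n)\qquad\text{for all }j.\tag{7}$$

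This event does not depend on the order, and its complement contributes $O(1/n)$ to the risk.

The windows are nested. Hence at most $k_1+\dots+k_j\le Ck_j$ points of $W_j$ arrive by the end of stage $j$. Suppose that exactly $j$ stages are complete at time $n$. Then $\#W_{j+1}\le Ck_{j+1}$, so (7) gives $n\le CN_{j+1}\log n$. For large $n$ it follows that $j\ge r$ and that $k_j$ exceeds a fixed positive power of $n$. Also $\#W_j\ge k_j$.

The logarithmic terms in (7) are therefore negligible, and $ck_j/h_j\le n\le Ck_{j+1}/h_{j+1}$. By (6), $k_j/h_j\asymp N_j^{1-\gamma}=N_{j-r+1}$. So the index $i=j-r+1$ used for the output satisfies

$$cN_i\le n\le CN_i^{\lambda}.$$

For large $n$ this leaves at most two values of $i$, and these values are not random. For each of them,

$$h_i^d\le N_i^{-\lambda\gamma}\le Cn^{-\gamma},\qquad \frac1{nh_i}\le Cn^{-2\gamma},\qquad \frac{k_i}{nh_i}\le Cn^{-\gamma}.$$

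The $i$-th sum has missed at most $Ck_i$ points of its window, so Lemma 3.1 gives the first claim.

For one sum, output the clipped average of those $Y_t$ with $X_t\in W(h_t)$, where now $h_t=1/\log(t+3)$. Put $t_0=\lceil n/\log^3n\rceil$. In any order, the accepted points differ from those in $W(h_{t_0})$ by at most $t_0+\#\big(W(h_{t_0})\setminus W(h_n)\big)$ points. With probability $1-O(1/n)$ this number is at most $Cn\log\log n/\log^2n$. Apply Lemma 3.1 with $d=1$ and $L\equiv1$. □

### 3.2 Lower Bound for a Fixed Number of Sums

We first describe the orders that we use. Let $|g|\le1$, and represent the errors in (1) as

$$\epsilon_i=g(X_i)\zeta_i+\sqrt{1-g(X_i)^2}\,\xi_i,$$

where the $\zeta_i,\xi_i$ are independent standard normal variables. Given the covariates, these errors are exactly i.i.d. $N(0,1)$. Permute the sample by a rule that uses only the $\zeta_i$ and independent randomness. The presented stream is

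$$Y_t=m(X_t)+g(X_t)Z_t+\sqrt{1-g(X_t)^2}\,\xi_t,\tag{8}$$

where $Z$ is the permuted vector $\zeta$. The presented $X_t$ are still i.i.d. uniform, the $\xi_t$ are still i.i.d. normal, and $X,Z,\xi$ are independent. The risk on any such stream is at most $R_n$.

Next we record the constraint imposed by (4). Fix $x$ and an infinite covariate sequence. The vector $s_n$ is a linear function of $(Y_1,\dots,Y_n)$. Let $V_n\subset\mathbb R^n$ be the row space of this linear map, so that $\dim V_n\le r_n$. For $T\le n$, the vector $s_n$ depends on $Y_1,\dots,Y_T$ only through $s_T$. Hence

$$l\in V_n\quad\Longrightarrow\quad(l_1,\dots,l_T)\in V_T.\tag{9}$$

This is the standard rank constraint for time-varying linear systems [2].

Fix a smooth $b:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and vanishes outside $(-1,2)$. Put $b_{jk}(y)=b(2^jy-k)$ for $0\le k<2^j$. Given $x$, let $b_j$ be the function $b_{jk}$ belonging to the dyadic interval that contains $x$, so that $b_j(x)=1$. For $l\in\mathbb R^n$ write

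$$l[j]=\sum_{t\le n}l_tb_j(X_t),\qquad l_T[j]=\sum_{t\le T}l_tb_j(X_t).$$

Let $\nu_{n,j}$ count the $t\le n$ with $b_j(X_t)\ne0$. Then $\mathbb E\nu_{n,j}\le3n2^{-j}$.

The next lemma extracts linear weights from an arbitrary output rule. In it and in the two lower bound proofs, probabilities refer to a uniform $x$ and an independent i.i.d. uniform covariate sequence.

**Lemma 3.3.** *Let $n=2^J$, let $T<n$ be a power of two, and let $p_0,\dots,p_J\ge0$ have sum at most one. There is a random variable $\rho\ge0$ with $\mathbb E\rho^2\le CR_n$ such that, for every $x$ and covariate sequence, some $l\in V_n$ satisfies the following for all $j\le J$:*

$$|l[j]|\le\rho\sqrt{\nu_{n,j}},\tag{10}$$

$$p_j\,|l[j]-1|\le C\rho\,2^{jd},\tag{11}$$

$$\Big|\frac nT\,l_T[j]-l[j]\Big|\le C\rho\,J\sqrt{r_n}\,\frac nT.\tag{12}$$

*The constant $C$ depends only on $d$.*

The proof is in §A.2. By (10) and (11), the weights are insensitive to narrow bumps and reproduce wide ones. By (12), the weights of the first $T$ observations must already show the same behavior. We now show that $V_T$ is too small to do this for all future sample sizes.

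**Theorem 3.4.** *Let $r\ge1$ and let the design be uniform. Every estimator that keeps $r$ running sums has*

$$R_n\ge n^{-2\gamma_r}(\log n)^{-10}\qquad\text{for infinitely many }n.$$

*Proof.* Write $\gamma=\gamma_r$, and suppose that the inequality fails for all large $n$. Apply Lemma 3.3 with $p_j=1/(J+1)$ to every pair $(n,T)$, and call the results $\rho^{n,T}$ and $l^{n,T}$.

*Step 1: fixing a realization.* For large $J$, Markov's inequality gives $\mathbb P(\rho^{n,T}>n^{-\gamma}J^{-3})\le CJ^{-4}$. Chernoff's bound gives $\mathbb P(\nu_{n,j}>18Jn2^{-j})\le2^{-J}$ for $j\le J$. For each $J$ there are $J$ values of $T$ and $J+1$ values of $j$. By the Borel–Cantelli lemma, we can fix $x$ and a covariate sequence for which only finitely many of these events occur. For all large $n=2^J$, all $T$ and all $j\le J$, the vector $l=l^{n,T}$ then satisfies

$$|l[j]|\le CJ^{-2}\,n^{1/2-\gamma}2^{-j/2},\tag{13}$$

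$$|l[j]-1|\le CJ^{-2}\,n^{-\gamma}2^{jd},\tag{14}$$

$$\Big|\frac nTl_T[j]-l[j]\Big|\le CJ^{-2}\,n^{1-\gamma}/T.\tag{15}$$

*Step 2: the weights can hardly change.* Put $F_\tau(j)=l^{2^\tau,2^{\tau-1}}[j]$. We claim that for all large $\tau$ and all $j\le\tau$,

$$|F_{\tau+1}(j)-F_\tau(j)|\le C\tau^{-2}\big(1+|F_\tau(j)|+|F_{\tau+1}(j)|\big).\tag{16}$$

Let $T=2^\tau$, $n_0=T$ and $n_1=2T$. For $2\le i\le r$ let

$$n_i=2^{\lceil\lambda^{i-1}\tau\rceil},\qquad j_i=\lceil(1-2\gamma)\lambda^{i-2}\tau\rceil.$$

By (6), $j_i\le\tau$. Also, for $0\le i\le r$ and $2\le k\le r$,

$$\frac{n_i^{1-\gamma}}T\le C,\qquad n_i^{1/2-\gamma}2^{-j_k/2}\le C\ \text{ if }i<k,\qquad n_i^{-\gamma}2^{j_kd}\le C\ \text{ if }i\ge k.\tag{17}$$

If $r\ge2$ and $j>j_2$, then (13) and (17) show that $F_\tau(j)$ and $F_{\tau+1}(j)$ are both $O(\tau^{-2})$, and (16) holds. So assume that $r=1$ or $j\le j_2$.

Let $v_0=l^{T,T/2}$. For $1\le i\le r$, let $v_i$ consist of the first $T$ coordinates of $(n_i/T)\,l^{n_i,T}$. By (9), these $r+1$ vectors lie in $V_T$, so they are linearly dependent. The square matrix with rows

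$$\big(v_i[0],\ v_i[j],\ v_i[j_2],\dots,v_i[j_r]\big),\qquad i=0,\dots,r,$$

is therefore singular. By (13)–(15) and (17), it differs entrywise by $O(\tau^{-2})$ from

$$\begin{pmatrix}
1&F_\tau(j)&0&0&\cdots&0\\
1&F_{\tau+1}(j)&0&0&\cdots&0\\
1&1&1&0&\cdots&0\\
\vdots&\vdots&\vdots&\ddots&\ddots&\vdots\\
1&1&1&\cdots&1&0\\
1&1&1&\cdots&1&1
\end{pmatrix}.$$

For $r=1$ only the upper left $2\times2$ block is present. The displayed matrix has determinant $F_{\tau+1}(j)-F_\tau(j)$, and all its entries outside the second column are bounded. Multilinearity of the determinant gives (16).

*Step 3: the weights must change.* Fix a large $j$. By (13), $|F_j(j)|\le Cj^{-2}$. By (16), for $\tau\ge j$,

$$1+|F_{\tau+1}(j)|\le(1+C\tau^{-2})\big(1+|F_\tau(j)|\big).$$

Thus $1+|F_\tau(j)|\le e^{C/j}\le3/2$ for all $\tau\ge j$. But (14) gives $F_\tau(j)\to1$ as $\tau\to\infty$, a contradiction. □

Theorems 3.2 and 3.4 identify the optimal exponent as $2\gamma_r$. For example, $d=1$ and $r=2$ give $\lambda_2=\sqrt2$. Table 1 lists values for $d=2$. In general, (3) gives $\lambda_r-1\sim r^{-1}\ln\frac{2d+1}{d+1}$ as $r\to\infty$.

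| Number of sums $r$ | 1 | 2 | 3 | 4 | 10 | batch |
|---|---|---|---|---|---|---|
| Risk exponent | 0 | 0.719 | 0.759 | 0.773 | 0.791 | 0.8 |

*Table 1: Optimal worst-order exponents for $d=2$.*

### 3.3 The Number of Sums Needed for the Minimax Rate

**Theorem 3.5.** *There is an estimator with $r_t=O(\log t)$ running sums and $R_n=O(n^{-2d/(2d+1)})$. Conversely, under the uniform design, every estimator of the form (4) with $R_n=O(n^{-2d/(2d+1)})$ has $\liminf_{n} r_n/\log n>0$.*

*Proof.* For the upper bound, start the sums (5) for bandwidth $2^{-j}$ at time $\lceil2^{j/2}\rceil$. At time $n$, report the estimate with $j=\lceil\log n/(2d+1)\rceil$. Lemma 3.1 with $k=\lceil2^{j/2}\rceil$ gives the rate.

For the lower bound, put $\gamma=d/(2d+1)$ and let $N$ be large. We may assume that $r_N\le\log N$. Choose a power of two $T\in[N^{1-\gamma/2},2N^{1-\gamma/2})$. For an integer constant $B$, set

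$$n_i=2^{2(2d+1)Bi},\qquad j_i=B(2i-1),\qquad I=\{i:2T\le n_i\le N\}.$$

Then $|I|\ge c\log N/B$, and $j_i\le\log T$ for $i\in I$.

Apply Lemma 3.3 to $(n_i,T)$, with $p_{j_k}=2^{-|i-k|}/3$ for $k\in I$ and all other $p_j$ equal to zero. The resulting $\rho$ has $\mathbb E\rho^2\le C2^{-4dBi}$. Call the weights $l^i$, and define

$$M_{ik}=\frac{n_i}T\,l^i_T[j_k],\qquad i,k\in I.$$

By (9), $M$ has rank at most $r_T$.

Write $M_{ik}=1\{k\le i\}+E_{ik}$. For $k\le i$, the bound on $|l^i[j_k]-1|$ from (11) has expectation at most $C2^{i-k}2^{-dB(2(i-k)+1)}$. For $k>i$, the bound (10) has expectation at most $C2^{-B(k-i-1/2)}$, by the Cauchy–Schwarz inequality. Adding (12), we find that $|E_{ik}|$ is dominated by a variable of expectation at most

$$C2^{-B/2}2^{-|i-k|}+CN^{-\gamma/2}(\log N)^{3/2},$$

where $C$ does not depend on $B$. Take $B$ large and then $N$ large. For some realization, $\sum_{i,k}|E_{ik}|\le|I|/4$.

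Replace each row of $M$ after the first by its difference from the preceding row. The result is $\mathrm{Id}+E'$ with $\sum|E'_{ik}|\le|I|/2$. The singular values of $E'$ therefore sum to at most $|I|/2$. Since $E'$ acts as $-\mathrm{Id}$ on the null space of $\mathrm{Id}+E'$, that space has dimension at most $|I|/2$. Hence $r_N\ge r_T\ge|I|/2$. □

### 3.4 Orders That Ignore the Responses

The losses above require the order to depend on the noise.

**Proposition 3.6.** *There is an estimator with $2d$ running sums whose risk is $O(n^{-2d/(2d+1)})$, uniformly over $m\in\mathcal H_d$ and over all orders that are functions of the covariates alone.*

The proof is in §A.3.

## 4 Mixing Experts in the Worst Order

In [5], SLPR estimates are combined with exponential weights. These weights depend on the responses, so the mixture is not covered by Definition 2.1. We treat it directly.

Let $\mathbf C$ be a finite set of positive constants and $\mathbf D$ a finite set of positive integers. For $(c,e)\in\mathbf C\times\mathbf D$, let $\hat m_{c,e}(x)$ be the intercept of the least squares fit by a polynomial in $X_t-x$ of degree $e-1$. The weights are

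$$K_{h_t}(X_t-x),\qquad K_h(u)=h^{-1}K(u/h),\qquad h_t=ct^{-1/(2e+1)}.$$

The kernel $K$ is either Gaussian, or a bounded, even probability density with compact support.

**Theorem 4.1.** *Let the design be uniform and $m=0$.*

*(a) There are a constant $c_0>0$ and an order for each $n$ such that, with probability tending to one,*

$$\int_0^1\Big(\sum_{c,e}w_{c,e}\,\hat m_{c,e}(x)\Big)^2dx\ge c_0\qquad\text{for every probability vector }w.$$

*This remains true if the experts are clipped to $[-1,1]$.*

*(b) If the sample is sorted by increasing response, then for $e=3,4$ and each $x\in(0,1)$, $\hat m_{c,e}(x)$ converges in probability to a positive constant.*

The proof is in §A.4. Part (a) holds for all weights at once, so no choice of learning rate or mixing rule restores consistency. Part (b) shows that an ordinary sort is enough to defeat the local quadratic and cubic fits.

## 5 Summary and Conclusions

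We have determined how far the constant-cost updates of [5] extend beyond random order. With $r\ge2$ linearly updated sums per query point, the optimal worst-order rate under the uniform design is $n^{-2d/(2d+\lambda_r)}$ up to logarithmic factors. One sum gives only logarithmic rates, and the minimax rate takes order $\log n$ sums. The loss disappears if the sample size is known or if the order depends only on the covariates.

Two questions remain. For fixed $r\ge2$ our bounds differ by a factor $(\log n)^{11}$, and we have not found the exact logarithmic term. Also, the lower bounds concern linear updates carried out separately for each query point. They do not limit the update time of methods that share a large table among query points, and they do not give the number of bits needed by nonlinear updates.

## A Proofs of the Results

### A.1 Proof of Lemma 3.1

The error is at most two, so we may assume that $h$ and $k/(nh)$ are below a small constant. Taylor's formula and the moment conditions on $L$ give

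$$\mathbb Ew_t=h\big(f(x)+O(h^d)\big),\qquad \mathbb E\,w_t(Y_t-m(x))=O(h^{d+1}).$$

Both variables have variance $O(h)$. By Chebyshev's inequality, $\sum w_t\ge cnh$ except with probability $O(1/(nh))$. Also,

$$\mathbb E\Big(\sum_tw_t(Y_t-m(x))\Big)^2\le C\big(n^2h^{2d+2}+nh\big).$$

Replacing $k$ weights changes the denominator by at most $Ck\le cnh/2$. It changes the centered numerator by at most $Ck(1+\max_t|\epsilon_t|)$. Since $\mathbb E\max_t\epsilon_t^2\le C\log n$ and clipping does not increase the error, the lemma follows. □

### A.2 Proof of Lemma 3.3

The argument uses the duality between linear estimation and two-point testing developed by Donoho [3]. Here the hardest pair depends on the covariates, so we realize it as a shift of a fixed prior.

*The order.* Put $Q=n/T\ge2$. For each $t\le T$, choose one of the positions $t+T,\dots,t+(Q-1)T$ uniformly and independently. Exchange it with position $t$ if its $\zeta$ is larger. The maximum of two independent standard normal variables has mean $\pi^{-1/2}$, so

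$$\eta_t:=\mathbb EZ_t=\frac{Q}{(Q-1)\sqrt\pi}\Big(1\{t\le T\}-\frac Tn\Big).\tag{18}$$

Different residue classes modulo $T$ are independent. Within a class, the law of $Z$ has density at most two with respect to the standard normal law. Hence $\mathrm{Cov}(Z)\preceq2\,\mathrm{Id}$.

*The prior.* Let $\theta=(\theta_{jk},\theta'_{jk})$, for $j\le J$ and $0\le k<2^j$, have independent coordinates uniform on $[-1,1]$. In (8) take

$$m=\sum_{j,k}a_j\theta_{jk}b_{jk},\qquad g=\beta\sum_{j,k}\theta'_{jk}b_{jk},$$

where

$$a_j=\frac{p_j2^{-jd}}{3\max_{0\le i\le d}\|b^{(i)}\|_\infty},\qquad \beta=\frac1{6(J+1)\sqrt{r_n}}.$$

At most three bumps of each level overlap, so $m\in\mathcal H_d$ and $|g|\le1/2$.

Condition on $x$ and the presented covariates, which are independent of $\theta$ and $Z$. The mean of the response vector given $\theta$ is $U\theta$, where $U$ has columns $(a_jb_{jk}(X_t))_t$ and $(\beta\eta_tb_{jk}(X_t))_t$. Also $m(x)=z^T\theta$, where $z$ has the corresponding entries $a_jb_{jk}(x)$ and $0$. Define

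$$\rho=\min_{l\in V_n}\big\{\|l\|_2+\|U^Tl-z\|_\infty\big\}.$$

A minimizer $l$ satisfies (10) by the Cauchy–Schwarz inequality. It satisfies (11) and (12) by the definition of $U$ and (18). It remains to bound $\rho$.

*Duality.* Let $\Pi$ be a matrix whose rows are an orthonormal basis of $V_n$. Write the sup norm as a maximum over the $\ell_1$ ball and apply the minimax theorem. This gives

$$\rho=\max\{z^T\delta:\ \|\delta\|_1\le1,\ \|\Pi U\delta\|_2\le1\}.$$

Let $\delta$ attain the maximum, and let $\kappa>0$ be a small absolute constant.

Given $\theta$ and $Z$, the vector $\Pi Y$ is Gaussian of dimension at most $r_n$. Its covariance $\Pi\,\mathrm{diag}(1-g(X_t)^2)\,\Pi^T$ has eigenvalues in $[3/4,1]$.

Compare two points $\theta$ and $\theta+\kappa\delta$ of the cube. The change $\Delta g$ in $g$ satisfies $|\Delta g|\le\kappa\beta$. The two covariances therefore differ by at most $\sqrt{r_n}\,\kappa\beta\le\kappa$ in Frobenius norm. The two means differ by

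$$\kappa\,\Pi U\delta+\Pi\,\mathrm{diag}(\Delta g(X_t))\,(Z-\eta),$$

whose expected squared norm is at most $\kappa^2+2r_n\kappa^2\beta^2\le2\kappa^2$.

For Gaussian laws with covariances in this range, the Kullback–Leibler divergence is at most an absolute constant times the sum of these two squared distances. Average over $Z$ and apply Pinsker's inequality. The two laws of $\Pi Y$ are then within $C\kappa$ in total variation.

*The risk.* Shifting the uniform prior by $\kappa\delta$ changes it by at most $\kappa/2$ in total variation. For small $\kappa$, the joint laws of $(\theta,\Pi Y)$ and $(\theta-\kappa\delta,\Pi Y)$ are thus within $1/2$.

The estimate is a function of $\Pi Y$. So the error $\mathcal E=\hat m_n(x)-z^T\theta$ and its translate $\mathcal E+\kappa\rho$ have laws within $1/2$. They cannot both lie in $(-\kappa\rho/2,\kappa\rho/2)$, and hence $\mathbb P(|\mathcal E|\ge\kappa\rho/2)\ge1/4$. The conditional mean squared error is at least $\kappa^2\rho^2/16$. Averaging over $x$ and the covariates gives $\kappa^2\,\mathbb E\rho^2/16\le R_n$. □

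### A.3 Proof of Proposition 3.6

Run the stages of §2 with $h_j=2^{-j}$ and $k_j=4^{dj}$, keeping the two most recently started windows. For each window keep the $d$ sums of $(|X_t-x|/h_j)^qY_t$, $0\le q<d$. When $j$ stages are complete, output the clipped intercept of the least squares fit of degree $d-1$ in window $i=j-1$.

The counting argument of Theorem 3.2 shows that, with probability $1-O(1/n)$, every order gives $n\asymp k_i/h_i$. So $i$ lies in a fixed set of bounded size, $h_i\asymp n^{-1/(2d+1)}$ and $\#W_i\asymp nh_i$. The number of missed points in $W_i$ is at most

$$k_1+\dots+k_i\le k_{i+1}/3\le\#W_i/3.$$

Let $P$ have degree less than $d$ and a coefficient vector of norm one. The set $\{u\in[0,1]:|P(u)|\le\varepsilon\}$ is a union of at most $d$ intervals. Its length tends to zero with $\varepsilon$, uniformly in $P$. Fix a small $\varepsilon$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(1/n)$ every such set contains at most a third of the rescaled points of $W_i$.

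The Gram matrix of the retained points then has smallest eigenvalue at least $\varepsilon^2\#W_i/3$, whatever the order. Given the covariates, the retained set is fixed and its errors are independent standard normal variables. The fit therefore has conditional bias $O(h_i^d)$ and variance $O(1/(nh_i))$. □

### A.4 Proof of Theorem 4.1

(a) Put $T=\lfloor n/3\rfloor$. For $T<t\le2T$, exchange positions $t$ and $t+T$ if the latter has the larger $\zeta$. In (8) we then have $\mathbb EZ_t=\eta(t/n)$ for all but $O(1)$ indices, where

$$\eta=\pi^{-1/2}\big(1_{(1/3,2/3]}-1_{(2/3,1]}\big).$$

Fix an expert $(c,e)$ and $x\in(0,1)$. Put $a_e=1/(2e+1)$, $\phi(u)=(1,u,\dots,u^{e-1})^T$ and $\phi_t=\phi((X_t-x)/h_n)$. For any $|g|\le1$, possibly depending on $n$,

$$\frac1n\sum_tK_{h_t}(X_t-x)\phi_t\phi_t^T=G_e+o_P(1),$$

$$\frac1n\sum_tK_{h_t}(X_t-x)\phi_tY_t=\int D_e(u)\phi(u)\,g(x+h_nu)\,du+o_P(1),$$

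where $g$ is extended by zero and

$$G_e=\int_0^1\!\!\int K_{s^{-a_e}}(u)\phi(u)\phi(u)^T\,du\,ds,\qquad D_e(u)=\int_0^1\eta(s)K_{s^{-a_e}}(u)\,ds.$$

Indeed, the terms with $t\le\varepsilon n$ contribute $O(\varepsilon^{3a_e})$ in expected norm. The remaining terms are independent apart from the exchanged pairs. Their contribution has variance $O(1/(nh_n))$, and its mean is a Riemann sum with a vanishing boundary error. Let $n\to\infty$ and then $\varepsilon\to0$.

The matrix $G_e$ is positive definite. The first coordinate $P_e$ of $G_e^{-1}\phi$ is a nonzero even polynomial. The function $D_e$ is even, and it is nonzero because

$$\int|u|D_e(u)\,du=\int|u|K(u)\,du\int_0^1\eta(s)s^{-a_e}ds>0.$$

Since $\eta$ vanishes near zero, $D_e$ has compact support or Gaussian tails. Hence

$$\Gamma_e(\omega)=\int P_e(u)D_e(u)\cos(\omega u)\,du$$

is analytic, is not identically zero, and tends to zero at infinity. We can thus choose a small $\omega_e>0$ such that the numbers $\Gamma_e(c\omega_e)$, $c\in\mathbf C$, are nonzero and have a common sign.

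Divide $[0,1]$ into equal intervals $I_q$, $q\in\mathbf D$. On $I_q$ take $g(y)=\alpha\cos(\omega_qn^{a_q}y)$, with $\alpha>0$ small. For $x$ in the interior of $I_q$, the expansions above give $\hat m_{c,e}(x)=H_{q,c,e}\,g(x)+o_P(1)$, where

$$H_{q,c,e}=\begin{cases}\Gamma_e(0),&e<q,\\ \Gamma_e(c\omega_e),&e=q,\\ 0,&e>q.\end{cases}$$

For small $\alpha$, clipping does not affect this expansion.

Given a probability vector $w$, let $q$ be the smallest $e$ that receives positive weight. Then $\sum_{c,e}w_{c,e}H_{q,c,e}\ne0$. By compactness, $\max_q\big|\sum_{c,e} w_{c,e}H_{q,c,e}\big|$ is bounded away from zero over all $w$.

For large $n$, $|g|\ge\alpha/2$ on at least half of each $I_q$. By F􏰀ubini's theorem, the set of $x$ where some expert's remainder exceeds a fixed small constant has measure $o_P(1)$. This proves (a).

(b) When $m=0$, sorting by response leaves the covariates i.i.d. and independent of the sorted responses. The empirical quantile function of the responses converges in $L^2$ to the normal quantile function $\Phi^{-1}$. Repeat the calculation above conditionally on the responses, bounding the first $\varepsilon n$ terms by the Cauchy–Schwarz inequality. It gives

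$$\hat m_{c,e}(x)\ \xrightarrow{\ P\ }\ \int_0^1\Phi^{-1}(s)\int P_e(u)K_{s^{-a_e}}(u)\,du\,ds.$$

For $e=3,4$ we have $P_e(u)=\alpha_0+\alpha_2u^2$. Here $\alpha_0>0$, since it is a diagonal entry of $G_e^{-1}$. Also $\alpha_2<0$, since $P_e$ is orthogonal to $u^2$ under the measure defining $G_e$.

The inner integral equals $\alpha_0+\alpha_2s^{-2a_e}\int u^2K(u)\,du$, which is strictly increasing in $s$. Because $\Phi^{-1}$ is increasing and integrates to zero, the limit is positive. □
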